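# The Butterfly Effect in Sequential Dynamics of Ising Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dandi, Gamarnik, Pernice and Zdeborová described the systematic scan on the Sherrington–Kirkpatrick model as a limit of block dynamics, governed by equations with a unique solution. We ask when two runs that share the couplings, the initial state and the thermal noise stay together. We answer this for any fixed number of passes, at every temperature including zero. The mean-field equations for two runs have a one-parameter family of solutions, indexed by a branching time, and we determine which one is selected. Reversing a single update starts a macroscopic separation at once. With blocks of size $\delta N$ the separation is delayed by $\lim\delta\log_2\log N$ passes, so the limits $N\to\infty$ and $\delta\to0$ do not commute. Perturbing the couplings by a relative amount $\lambda/N$ starts the separation at the first point of an explicit Poisson process. It follows that approximate trajectories form an ultrametric tree, and that a positive fraction of the Hermite weight of the output lies at degrees of order $N^2$.

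## 1 Introduction

We study the stability of the systematic scan on the Sherrington–Kirkpatrick (SK) model over linearly many updates. The couplings form a $\mathrm{GOE}(N)$ matrix $J$, with $\mathbb E J_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$. Starting from a uniform configuration, the scan visits the spins in a fixed order, $T$ times, and resets each one according to its local field.

Dandi, Gamarnik, Pernice and Zdeborová [DGPZ25] analyzed a version in which blocks of $\delta N$ spins are updated simultaneously. They found the limiting statistics of one run as $N\to\infty$ and then $\delta\to0$, and conjectured that the true scan has the same statistics. Their construction suggests a different question.

> Does the block approximation also capture the dependence of the trajectory on its input? How small a perturbation can change the outcome of the scan, and how many blocks are needed to see this?

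We show that the block approximation misses this dependence. For a few blocks, one wrong spin has no macroscopic effect. In the true scan it changes a positive fraction of all spins within any positive time. The crossover occurs at order $\log\log N$ blocks per pass. In each regime we find the limiting distance between the two runs as a function of time.

### 1.1 Prior work in physics and probability

Comparing two runs driven by the same noise is known as *damage spreading*. For spin glasses it has been studied by simulation since [DW87]; see [dABC95] for the mean-field case.

The closest work concerns neural networks in which $J_{ij}$ and $J_{ji}$ are independent. Van Vreeswijk and Sompolinsky [vVS98] and Keup, Kühn, Dahmen and Helias [KKDH21] argued non-rigorously that a small distance $d$ grows at a rate of order $\sqrt d$. They concluded that the Lyapunov exponent is infinite. The paper [KKDH21] also derives quadratic growth in time and discusses a single flipped unit; see also [BKKH26]. The square-root mechanism is theirs. We prove it for symmetric couplings, where it must be separated from the reaction of each spin on its own field. We have not found a rigorous version in the literature, nor predictions of the block delay, the Poisson onset or the Hermite spectrum below.

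Selection among the solutions of a non-Lipschitz equation is the subject of [BB82], and is called spontaneous stochasticity in turbulence [BGK98]. For single runs of Ising dynamics, see [Gr96], the cavity analysis [Sz26], and the paper [DGPZ26] cited there. Our argument yields the single-run limit of the true scan along the way. We use that limit as a tool and claim no priority for it.

### 1.2 Prior work in theoretical computer science

Many hardness results for spin glasses apply to algorithms that are stable under small perturbations of $J$. These include low-degree polynomials and Langevin dynamics run for bounded time [GJW24, HS25]. We show that a single pass of the scan is not stable in this sense, and that no polynomial of degree $o(N^2)$ approximates its output. This concerns the map from input to output; the limiting energy is still that of the block dynamics. The link between noise sensitivity and spectral weight that we use is standard [BKS99, Ch14].

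### 1.3 The proof technique

The proof has a macroscopic part and a microscopic part.

The macroscopic part treats an approximate trajectory as a block dynamics with a small set of corrections. We apply Gaussian conditioning [Bo14, BM11] to each possible set of corrections and take a union bound. The covariance of two nearly equal runs is almost singular, so the estimates never invert it. The resulting equations for a pair behave like $d'=2\kappa\sqrt d$ near $d=0$. A solution can therefore leave zero at any time.

The microscopic part identifies that time. We condition on the whole of the first run. A set of $k$ wrong spins shifts later fields by about $\sqrt{k/N}$, and so causes about $\sqrt{kN}$ further errors per pass. This exceeds the entropy $k\log(eN/k)$ of the set, which permits a union bound over all sets. With large blocks, each block roughly halves $\log(N/k)$, which explains the delay of $\log_2\log N$ blocks.

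### 1.4 Notational conventions

Vectors in $\mathbb R^N$ are bold. Constants $c,C>0$ depend only on $T$ and the update rule, unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We set $\operatorname{sign}(0)=1$.

### 1.5 Paper organization

Section 2 states the results and Section 3 collects Gaussian estimates. Sections 4 and 5 derive and solve the equations for a pair. Section 6 treats microscopic damage, and Section 7 completes the proofs.

## 2 Main results

Fix $T\in\mathbb N$. Number the updates $n=1,\dots,TN$, and let $n=1-N,\dots,0$ label the initial spins. Step $n$ concerns the site $[n]\in\{1,\dots,N\}$ congruent to $n$ modulo $N$.

A *path* is a sequence of signs $\sigma=(\sigma_n)_{1-N\le n\le TN}$. Its configuration $\mathbf s_n$ before step $n$, and its field at that step, are
$$\mathbf s_n([m])=\sigma_m\quad(n-N\le m<n),\qquad h_n=(J\mathbf s_n)_{[n]}.$$

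Let $\boldsymbol\sigma^0$ be uniform on $\{\pm1\}^N$, and let $\zeta_n$ be i.i.d. real thresholds with any fixed law. These are independent of each other and of $J$. The *scan* starts from $\boldsymbol\sigma^0$ and sets
$$\sigma_n=\operatorname{sign}(h_n-\zeta_n).$$
The choice $\zeta=0$ is the greedy rule. The choice $\mathbb P(\zeta\le h)=(1+e^{-2\beta h})^{-1}$ is the Glauber rule at inverse temperature $\beta$.

For $\delta=1/K$, split the sites into $K\le N$ consecutive blocks whose sizes differ by at most one. Let $\bar n$ be the first step of the block containing $n$. The *$\delta$-block scan* uses $\bar h_n=(J\mathbf s_{\bar n})_{[n]}$ in place of $h_n$. For $\delta=1/N$ it is the scan itself.

The distance between two paths at time $\theta\in[0,T]$ is
$$D(\sigma,\sigma';\theta)=\tfrac1N\#\{n:\ (\theta-1)N<n\le\theta N,\ \sigma_n\ne\sigma'_n\}.$$

**One run.** The site updated at time $\theta$ was also updated at times $\theta-1,\theta-2,\dots$. For $\vartheta\in(-1,0]$ we write $\sigma(\vartheta)$ for an initial spin. The *effective process* at a site is
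$$\sigma(\theta)=\operatorname{sign}\Big(G(\theta)+\sum_{k=1}^{\lceil\theta\rceil}F_k(\theta)\sigma(\theta-k)-\zeta(\theta)\Big).\tag{1}$$
The uniform initial spin, the i.i.d. thresholds and the centered Gaussian vector $G$ are independent. For integers $0\le k<\theta$,
$$\mathbb E\,G(\theta)G(\theta-k)=\int_{\theta-1}^\theta\mathbb E\,\sigma(\vartheta)\sigma(\vartheta-k)\,d\vartheta,\qquad F_{k+1}(\theta)=\int_{\theta-1}^\theta\rho_k(\vartheta)\,d\vartheta.\tag{2}$$
Here $\rho_k(\vartheta)$ is the derivative of $\mathbb E\sigma(\vartheta)$ under a shift of $G(\vartheta-k)$, and is zero if $\vartheta\le k$.

These are the equations of [DGPZ25] with $\theta=t-1+x$. Gaussian integration by parts identifies their $A_{t-k-1,t}(x)$ with $\rho_k(\theta)$. We call $(\sigma(\theta-k))_{0\le k\le\lceil\theta\rceil}$ the *history* at time $\theta$, and write $\Sigma(\theta)$ for the covariance of $(G(\theta-k))_{0\le k<\theta}$. The appendix proves the following lemma.

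**Lemma 1.** The system (1)–(2) has a unique solution. The functions $\Sigma,F_k,\rho_k$ are uniformly continuous on each pass $(t-1,t]$. For some $c_*>0$, we have $\Sigma(\theta)\succeq c_*I$ and every history has probability at least $c_*$. Near $\Sigma(\theta)$, the history probabilities and the responses are Lipschitz functions of the covariance, uniformly in $\theta$.

The margin inside the sign in (1) has density $\rho_0(\theta)/2$ at zero. Put
$$\kappa(\theta)=\rho_0(\theta)/\sqrt{2\pi}>0 .$$

**Two runs.** Take two copies $\sigma,\sigma'$ of (1) with the same $F$, initial spin and thresholds. Let $(G,G')$ be jointly Gaussian, with both marginals given by (2). The *pair equations* for the cross-covariances are
$$\Gamma_k(\theta):=\mathbb E\,G(\theta)G'(\theta-k)=\int_{\theta-1}^\theta\mathbb E\,\sigma(\vartheta)\sigma'(\vartheta-k)\,d\vartheta,\qquad 0\le k<\theta,\tag{3}$$
together with the same equations with the copies exchanged. The *distance* of a solution is $d=(1-\Gamma_0)/2$. Its *onset* is the largest $\tau\le T$ such that $d=0$ on $[0,\tau]$.

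**Proposition 1.** For each $\tau\in[0,T]$, the pair equations have exactly one solution with onset $\tau$. Its distance $d_\tau$ is positive on $(\tau,T]$. If $\tau<T$, then
$$d_\tau(\tau+s)\sim\kappa(\tau+)^2s^2\qquad(s\downarrow0).$$
The map $\tau\mapsto d_\tau$ is continuous in the uniform norm and pointwise nonincreasing.

### 2.1 Main theorems

**Theorem 1 (one wrong update).** Suppose $\delta=\delta_N\to0$ and $\delta\log_2\log N\to a\in[0,\infty]$. Let $\sigma$ be the $\delta$-block scan. Let $\sigma^{(n_0)}$ be the same run, except that the outcome of step $n_0$ is reversed. Then, in probability,
$$\max_{0\le n_0\le TN}\ \sup_{\theta\le T}\ \Big|D(\sigma,\sigma^{(n_0)};\theta)-d_{(n_0/N+a)\wedge T}(\theta)\Big|\longrightarrow0 .$$

The true scan has $a=0$, and the case $n_0=0$ flips the last initial spin. If $\delta\to0$ slowly enough, then $a=\infty$ and the limit is $d_T\equiv0$.

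For the next result, let $W$ be an independent GOE matrix and set $J'=\sqrt{1-\varepsilon^2}\,J+\varepsilon W$.

**Theorem 2 (perturbed couplings).** Suppose $\varepsilon\to0$ and $N\varepsilon\to\lambda\in[0,\infty]$. Let $\sigma,\sigma'$ be the scans for $J,J'$, with the same initial spins and thresholds. Then $D(\sigma,\sigma';\cdot)$ converges in law, in the uniform norm, to $d_{\tau_\lambda}$. For finite $\lambda$, the random time $\tau_\lambda\in[0,T]$ satisfies
$$\mathbb P(\tau_\lambda>\theta)=\exp\Big(-\lambda\int_0^\theta\kappa(\vartheta)\,d\vartheta\Big),\qquad\theta<T .$$
For $\lambda=\infty$ we have $\tau_\lambda=0$. For $\lambda=0$ the two runs are identical w.h.p.

No other small perturbation produces a different profile. Call $\sigma$ an *$\eta$-path* if
$$\#\{n\le0:\sigma_n\ne\boldsymbol\sigma^0([n])\}+\#\{n\ge1:\sigma_n(h_n-\zeta_n)<-\eta\}\le\eta N .$$
The errors may be chosen with full knowledge of $J$, $\boldsymbol\sigma^0$ and $\zeta$.

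**Theorem 3 (all approximate trajectories).** Let $\eta_N\to0$. There is $\gamma_N\to0$ such that w.h.p. the following hold.

1. Every pair of $\eta_N$-paths has some $\tau$ with $\sup_\theta|D(\sigma,\sigma';\theta)-d_\tau(\theta)|\le\gamma_N$.
2. Every triple of $\eta_N$-paths satisfies, for all $\theta$,
$$D(\sigma',\sigma'';\theta)\le\max\{D(\sigma,\sigma';\theta),D(\sigma,\sigma'';\theta)\}+\gamma_N .$$

Let $\boldsymbol\sigma^T$ be the final configuration of the scan. For fixed $(\boldsymbol\sigma^0,\zeta)$, expand it in Hermite polynomials of the independent entries of $J$. Let $X_N$ be a random degree, where $\mathbb P(X_N=j)$ is $1/N$ times the expected squared norm of the degree-$j$ part. Then $\mathbb P(X_N>L)$ is the least mean-square error per spin achieved by a polynomial of degree at most $L$ in $J$. Its coefficients may depend on $(\boldsymbol\sigma^0,\zeta)$.

**Corollary 1 (Hermite spectrum).** If $L_N\to\infty$ and $L_N=o(N^2)$, then
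$$\mathbb P(X_N>L_N)\to2d_0(T)>0 .$$
Moreover, $X_N/N^2$ converges in law to a finite random variable $X$ with
$$\mathbb Ee^{-\lambda^2X/2}=1-2\,\mathbb E\,d_{\tau_\lambda}(T).$$

**Corollary 2 (blocks do not track the scan).** Run the scan $\sigma$ and the $\delta$-block scan $\sigma^\delta$ on the same input. Then
$$\liminf_{\delta\to0}\liminf_{N\to\infty}\mathbb E\,D(\sigma,\sigma^\delta;T)\ge d_0(T)/2 .$$

### 2.2 The first pass at zero temperature

Take $T=1$ and $\zeta=0$, and write $F=F_1$. Equation (2) and equation (9) below become
$$F'=\sqrt{2/\pi}\,e^{-F^2/2},\qquad d_0'=\frac2\pi\int_0^{\sqrt{d_0}}\exp\Big(-\frac{F^2}{2(1-z^2)}\Big)\frac{dz}{\sqrt{1-z^2}},$$
with $F(0)=d_0(0)=0$. In particular $d_0(\theta)\sim\theta^2/\pi^2$.

Since $F^2\le2/\pi$, the integrand is at least $e^{-F^2/2}$ for $z^2\le1-2/\pi$. In that range $(\sqrt{d_0})'\ge F'/\sqrt{2\pi}$. As $F(1)>0.72$, we obtain $d_0(1)\ge F(1)^2/(2\pi)>0.08$. Thus flipping the last initial spin changes more than 8% of the output of one greedy pass.

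## 3 Preliminaries

We use five standard facts.

- **(P1)** For fixed $\mathbf x,\mathbf y$, we have $\operatorname{Cov}((J\mathbf x)_i,(J\mathbf y)_j)=\big(1_{i=j}\langle\mathbf x,\mathbf y\rangle+\mathbf x(j)\mathbf y(i)\big)/N$.
- **(P2)** A centered Gaussian vector $Y\in\mathbb R^m$ with covariance $\preceq vI$ satisfies $\mathbb P(|Y|^2\ge v(2m+4u))\le e^{-u}$.
- **(P3)** Suppose linear functionals of $J$ are chosen successively, using independent randomness and the values of the earlier ones. Given their values, $J$ has the same Gaussian conditional law as if they had been fixed in advance.
- **(P4)** Consider two centered Gaussian vectors with unit variances and correlations $r_{jl},r'_{jl}$. Their probabilities of any shifted orthant differ by at most $\frac1{2\pi}\sum_{j<l}|\arcsin r_{jl}-\arcsin r'_{jl}|$. This is the normal comparison inequality [LS02].
- **(P5)** If $X$ counts a sequence of adapted events and $P$ is the sum of their conditional probabilities, then $\mathbb E\exp(tX-(e^t-1)P)\le1$ for all real $t$.

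**Lemma 2.** Let $\gamma>0$. There is $r>0$ such that, for any deterministic $K=K_N$ and $\varepsilon=\varepsilon_N$, w.h.p. every path satisfies:

(a) $\#\{n:|h_n-\zeta_n|\le r\}\le\gamma N$;

(b) $\sum_n(h_n-\bar h_n)^2\le CN/K$;

(c) $\sum_n((J'-J)\mathbf s_n)_{[n]}^2\le C\varepsilon^2N$.

*Proof.* We fix a path and then take a union bound over all $2^{(T+1)N}$ paths.

For (a), assume $\gamma\le1/4$ and fix $m=\lceil\gamma N/T\rceil$ steps in one pass. By (P1), their fields have covariance $\succeq I/2$, so their joint density is at most one. All $m$ margins are at most $r$ with probability at most $(2r)^m$. For small $r$ this beats the number of paths and of sets of steps.

For (b), the vector $\mathbf s_n-\mathbf s_{\bar n}$ is supported on the sites that precede $[n]$ in its block. The second term of (P1) therefore vanishes, and the covariance of $(h_n-\bar h_n)_n$ has norm at most $8T/K$. For (c), the covariance has norm at most $4T\varepsilon^2$. Apply (P2) with $u=(T+1)N$ in both cases. ∎

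By (b) and (c), w.h.p. all the runs in Theorems 1 and 2 are $\eta_N$-paths, for a deterministic sequence $\eta_N\to0$.

## 4 Macroscopic dynamics of a pair

**Proposition 2.** Let $\eta_N\to0$. There are events of probability tending to one with the following properties. They hold along any sequence of outcomes in these events, and for any $\eta_N$-paths $\sigma^1,\sigma^2$.

(i) Let $I$ be an interval within one pass. The number of steps $n\in NI$ at which $\sigma^1$ has a given history, divided by $N$, converges to the integral over $I$ of its effective probability. The same holds for the event $|h_n-\zeta_n|\le r$, for each $r>0$.

(ii) Every subsequence of $D(\sigma^1,\sigma^2;\cdot)$ has a further subsequence that converges uniformly to the distance of a solution of (3).

In this section $K=o(N)$ is an auxiliary number of blocks. We write as if $K$ divides $N$, since rounding changes only the $o(1)$ terms.

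### 4.1 A Gaussian representation

Index the successive blocks of steps by $b=1-K,\dots,TK$. Let $I_b$ be the steps of block $b$, let $\Pi_b$ be the projection onto their sites, and put $\theta_b=b/K$.

For $\alpha\in\{1,2\}$, let $\mathbf v_b^\alpha$ have entry $\sigma^\alpha_n$ at $[n]$ for $n\in I_b$, and zero elsewhere. The configuration at the start of block $b\ge1$ is
$$\mathbf S_b^\alpha=\sum_{b'=b-K}^{b-1}\mathbf v^\alpha_{b'}.$$

Apply Gram–Schmidt to the $R=2(T+1)K$ vectors $\mathbf v^\alpha_b$, in order of increasing $b$. This gives the columns $\mathbf q_1,\dots,\mathbf q_R$ of a matrix $Q$, where a dependent vector gives a zero column. Each column is supported in one block. Let $P_b$ project onto the span of the $\mathbf v^\alpha_{b'}$ with $b'<b$. It commutes with $\Pi_b$.

Given an $N\times R$ matrix $Z$ with rows $w_i$, define
$$\ell_b^\alpha=\frac{Q^{\top}\mathbf S^\alpha_b}{\sqrt N},\qquad G^\alpha_n=\langle\ell^\alpha_b,w_{[n]}\rangle\quad(n\in I_b),\qquad\mathbf O^\alpha_b=\frac{\Pi_bP_bQZ^{\top}\mathbf S^\alpha_b}{\sqrt N}.$$
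The $\ell^\alpha_b$ are unit vectors whose inner products are the overlaps of the $\mathbf S_b^\alpha$. The reaction term $\mathbf O^\alpha_b$ lies in the span of the $\mathbf v^{\alpha'}_{b-kK}$ with $k\ge1$.

The *data* of site $i$ are $w_i$, $\boldsymbol\sigma^0(i)$ and its $T$ thresholds. Their *reference law* makes $w$ a standard Gaussian vector independent of the rest. For a block $B$ of sites, let $\mathrm{dis}_B$ be the largest difference between the empirical and reference probabilities of an intersection of at most $2T+5$ half-spaces. Put
$$\Lambda_B=\sup_{|\nu|=1}\operatorname{avg}_{i\in B}\langle\nu,w_i\rangle^2 .$$

Finally, the *correction set* of a path consists of the $n\le0$ with $\sigma_n\ne\boldsymbol\sigma^0([n])$ and the $n\ge1$ with $\sigma_n\ne\operatorname{sign}(\bar h_n-\zeta_n)$.

**Lemma 3.** For every $\gamma>0$ there are $K\ge1/\gamma$ and $\eta>0$ such that w.h.p. the following holds. Every pair of $\eta$-paths has correction sets of size at most $\gamma N$, and admits a matrix $Z$ with
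$$\sum_{\alpha,\,b\ge1}\sum_{n\in I_b}\big(\bar h^\alpha_n-G^\alpha_n-\mathbf O^\alpha_b([n])\big)^2\le\gamma N,\qquad\operatorname{avg}_B\mathrm{dis}_B\le\gamma,\qquad\operatorname{avg}_B\Lambda_B\le9.\tag{4}$$

*Proof.* Fix $K$ and two correction sets, and generate the corresponding paths. Then $\mathbf q_k$ is a function of $\boldsymbol\sigma^0$, $\zeta$ and $J\mathbf q_1,\dots,J\mathbf q_{k-1}$.

We construct the columns $\mathbf z_k$ of $Z$. Start from $\sqrt NJ\mathbf q_k$, divide its $\mathbf q_k$-component by $\sqrt2$, and replace its components along the earlier $\mathbf q_l$ by fresh standard normals. If $\mathbf q_k=0$, take $\mathbf z_k$ entirely fresh. By (P3), $\mathbf z_k$ is standard Gaussian given the past. Hence the site data are i.i.d. with the reference law.

Put $X_{lk}=\langle\mathbf q_l,\mathbf z_k\rangle$. For $\mathbf q_k\ne0$, the symmetry of $J$ gives
$$\sqrt NJ\mathbf q_k=\mathbf z_k+(\sqrt2-1)X_{kk}\mathbf q_k+\sum_{l<k}(X_{kl}-X_{lk})\mathbf q_l .$$
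Let $E$ be the symmetric matrix with $E_{lk}=-X_{lk}$ for $l<k$ and $E_{kk}=(\sqrt2-2)X_{kk}$. The last display yields
$$J\mathbf S^\alpha_b-Z\ell^\alpha_b-P_bQZ^\top\mathbf S^\alpha_b/\sqrt N=P_bQE\ell^\alpha_b .$$
The projection $\Pi_b$ keeps only the rows of $E$ that belong to one block of sites. So the first sum in (4) is at most $4T\sum_{l\le k}X_{lk}^2$. The sum $\sum_{l\le k}X_{lk}^2$ is stochastically dominated by $\chi^2_{R^2}$.

For fixed $K$, the Vapnik–Chervonenkis theorem gives $\mathbb E\,\mathrm{dis}_B\to0$. Changing the data of one site changes $\operatorname{avg}_B\mathrm{dis}_B$ by $O(1/N)$, so the bounded differences inequality applies. The quantity $(\operatorname{avg}_B\Lambda_B)^{1/2}$ is an $O(N^{-1/2})$-Lipschitz function of $Z$, with mean $1+o(1)$. Therefore, for large $N$, (4) fails with probability at most $e^{-c(\gamma)N}$. The rate $c(\gamma)$ **does not depend on $K$**.

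Choose $\gamma'\le\gamma$ so that there are at most $e^{c(\gamma)N/2}$ pairs of sets of size at most $\gamma'N$, and take a union bound over them. It remains to bound the correction set of an $\eta$-path. Apart from $\eta N$ exceptions, each of its steps satisfies $|h_n-\zeta_n|\le\max(\eta,|h_n-\bar h_n|)$. By Lemma 2(a,b), its size is at most $\gamma'N$ once $K$ is large and $\eta$ is small. ∎

### 4.2 Proof of Proposition 2

Let $\gamma\to0$ slowly in Lemmas 2 and 3, so that $K\to\infty$ and $K=o(N)$. The rest of the argument is deterministic. Expectations refer to the reference law, with all coefficients frozen.

For an array $(x_b)$, write $\int_Ix=K^{-1}\sum_{\theta_b\in I}x_b$. A nonnegative array is *negligible* on $I$ if $\int_Ix\to0$.

Let $\phi$ be a bounded function of the site data. Suppose it is constant on each of boundedly many cells, each cut out by at most $2T+4$ half-spaces. Then
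$$|\operatorname{avg}_B\phi-\mathbb E\phi|\le C\,\mathrm{dis}_B,\qquad|\operatorname{avg}_B\phi w-\mathbb E\phi w|\le C\sqrt{\mathrm{dis}_B(1+\Lambda_B)}.\tag{5}$$
For the second bound, integrate the tails of $\langle\nu,w\rangle$ up to level $\sqrt{(1+\Lambda_B)/\mathrm{dis}_B}$ and use Chebyshev's inequality beyond it. Both right sides are negligible. By Cauchy–Schwarz, altering $\phi$ on a negligible fraction of sites also changes both averages negligibly.

Define *shadow spins* by $\tilde\sigma^\alpha_n=\boldsymbol\sigma^0([n])$ for $n\le0$, and
$$\tilde\sigma^\alpha_n=\operatorname{sign}\Big(G^\alpha_n+\sum_kF_k(\theta_b)\tilde\sigma^\alpha_{n-kN}-\zeta_n\Big),\qquad n\in I_b,\ b\ge1 .$$
The estimate (5) applies to functions of the shadow histories. We track four errors, each maximized over $\alpha$:

- $p_b$ is the fraction of $n\in I_b$ with $\sigma^\alpha_n\ne\tilde\sigma^\alpha_n$.
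- $m_b$ is the largest entrywise difference between the Gram matrix of $(\ell^\alpha_{b-kK})_{0\le k<\theta_b}$ and $\Sigma(\theta_b)$.
- $e_b$ is the root mean square over $n\in I_b$ of $\mathbf O^\alpha_b([n])-\sum_kF_k(\theta_b)\sigma^\alpha_{n-kN}$.
- $u_b$ is the norm of $u_b^\alpha=\operatorname{avg}_{n\in I_b}\sigma^\alpha_nw_{[n]}-\sum_{0\le k<\theta_b}\rho_k(\theta_b)\ell^\alpha_{b-kK}$.

On $(-1,0]$, the errors $p$ and $u$ are negligible, and we set $m=0$.

**Step 1: the reaction term.** Dropping $\alpha$, we have
$$\frac{QZ^\top\mathbf S_b}{\sqrt N}=\frac1K\sum_{b'=b-K}^{b-1}\Big(\sum_k\rho_k(\theta_{b'})\mathbf S_{b'-kK}+\sqrt N\,Qu_{b'}^\alpha\Big).$$
For $b-K<b'<b$, we have $\Pi_bP_b\mathbf S_{b'-kK}=\mathbf v_{b-(k+1)K}$. By (2), the first part of $\mathbf O_b$ is therefore $\sum_kF_k(\theta_b)\mathbf v_{b-kK}$, up to a uniform entrywise $o(1)$.

For $K$ consecutive values of $b$, the projections $\Pi_bP_b$ have orthogonal ranges. Minkowski's inequality in $b'$ then gives
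$$\Big(\int_0^\theta e^2\Big)^{1/2}\le C\int_{-1}^\theta u+o(1).\tag{6}$$

**Step 2: the covariance.** We have
$$\langle\ell_b,\ell_{b-kK}\rangle=\frac1K\sum_{b'=b-K}^{b-1}\operatorname{avg}_{n\in I_{b'}}\sigma_n\sigma_{n-kN}.$$
Replace the spins by their shadows and apply (5). Then compare with (2), using the Lipschitz bound of Lemma 1. Uniformly in $b$,
$$m_b\le C\int_0^{\theta_b}(p+m)+o(1).\tag{7}$$

**Step 3: fresh variance.** For a block $b$, let $\mathcal G$ be generated by the initial spin, the thresholds, and the variables $\langle\ell^{\alpha'}_{b-kK},w\rangle$ with $1\le k<\theta_b$ and $\alpha'=1,2$. Put
$$V_b=\min_\alpha\operatorname{Var}(\langle\ell^\alpha_b,w\rangle\mid\mathcal G).$$
We claim that if $p$ is negligible on $(0,\theta_0]$, then $V_b\ge c$ for all $\theta_b\le\theta_0+\frac12$ and large $N$.

For $\theta_b\le1$ we have $V_b=1$. In general, $NV_b$ is the least squared distance from some $\mathbf S_b^\alpha$ to the span of the $\mathbf S^{\alpha'}_{b-kK}$ with $k\ge1$. On each block $b'\in[b-K,b)$, an element of this span is a function of the earlier spins of both paths at the same site. Group the sites of that block by those earlier spins. Each group contributes at least the smaller of its numbers of $+$ and $-$ spins to the squared distance.

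Suppose $V_{b'}\ge c_1$ for $\theta_{b'}\in(\theta_b-1,\theta_b-\frac12]$. On these blocks the spins may be replaced by their shadows. By (5), the contribution per site is at least
$$\mathbb E\min_\pm\mathbb P(\tilde\sigma=\pm1\mid\mathcal G)\ge g(c_1)>0,$$
up to a negligible error. Here we used that the conditional mean of $G$ has variance at most one, that $F$ is bounded, and that $\zeta$ has a fixed law. Thus $V_b\ge g(c_1)/2-o(1)$. Induction over half-integer times proves the claim.

**Step 4: the spins.** Suppose again that $p$ is negligible on $(0,\theta_0]$. We show that on $(\theta_0,\theta_0+\frac12]$,
$$p_b+u_b\le C(e_b+m_b)+\text{negligible}.\tag{8}$$

The entry $\mathbf O^\alpha_b([n])$ is a linear function of the earlier spins at site $[n]$. Let $\hat O_n$ be the same function of their shadows, and put $\hat\sigma_n=\operatorname{sign}(G^\alpha_n+\hat O_n-\zeta_n)$. The earlier spins agree with their shadows outside a negligible set. The correction sets have size $o(N)$. Hence (4) and Lemma 2(a,b) give $\sigma^\alpha_n=\hat\sigma_n$ outside a negligible set.

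The spins $\hat\sigma$ and $\tilde\sigma$ compare the same Gaussian variable with two $\mathcal G$-measurable levels. Let $y$ be the minimum of $1$ and the gap between these levels. It is a function of the earlier shadow spins, so (5) gives $(\mathbb Ey^2)^{1/2}\le e_b+\text{negligible}$.

By Step 3, $\mathbb P(\hat\sigma\ne\tilde\sigma\mid\mathcal G)\le Cy$. For a unit vector $\nu$, split $\langle\nu,w\rangle$ into its conditional mean, a multiple of the innovation of $G^\alpha$, and an independent remainder. This gives
$$\big|\mathbb E[(\hat\sigma-\tilde\sigma)\langle\nu,w\rangle\mid\mathcal G]\big|\le Cy\big(1+|\mathbb E[\langle\nu,w\rangle\mid\mathcal G]|\big).$$
So both $\mathbb P(\hat\sigma\ne\tilde\sigma)$ and $|\mathbb E(\hat\sigma-\tilde\sigma)w|$ are at most $C(\mathbb Ey^2)^{1/2}$.

Finally, Gaussian integration by parts and Lemma 1 give
$$\Big|\mathbb E\tilde\sigma w-\sum_k\rho_k(\theta_b)\ell^\alpha_{b-kK}\Big|\le Cm_b .$$
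When $m_b$ is not small this holds trivially, since the left side is bounded. Together with (5), these estimates prove (8).

**Step 5: conclusion.** Suppose $p+m+u$ is negligible up to time $\theta_0$. For $s\le\frac12$, put
$$U=\limsup_N\int_{\theta_0}^{\theta_0+s}(p+m+u).$$
This is finite by (4). By (6) and Cauchy–Schwarz, the integral of $e$ over this interval is at most $C\sqrt s\,U+o(1)$. By (7), that of $m$ is at most $CsU+o(1)$. So (8) gives $U\le C\sqrt s\,U$, and $U=0$ for a small fixed $s$. Iterating, all four errors are negligible on $(0,T]$.

Thus the spins equal their shadows at all but $o(N)$ steps. By (4) and Lemma 2(b), the fields equal the shadow fields up to $o(1)$ at all but $o(N)$ steps. Part (i) now follows from (5).

The cross-overlaps $\langle\ell^1_b,\ell^2_{b-kK}\rangle$ and $\langle\ell^2_b,\ell^1_{b-kK}\rangle$ change by $O(1/K)$ per block. They therefore converge uniformly along a subsequence. Repeat Step 2 for them, using the continuity in (P4) in place of the Lipschitz bound. The limit solves (3), which proves (ii). ∎

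## 5 Solutions of the pair equations

**Lemma 4.** For each $\tau$, there is at most one solution of (3) with onset $\tau$. If $\tau<T$, it satisfies $d>0$ on $(\tau,T]$ and $d(\tau+s)\sim\kappa(\tau+)^2s^2$. Moreover, $d(\tau+s)\ge cs^2$ for $s\le\min(c,T-\tau)$.

*Proof.* Up to time $\tau$ we have $G=G'$ and $\sigma=\sigma'$ almost surely. This settles the case $\tau=T$.

**The first unit of time.** For $\theta\in(\tau,\tau+1]$ the two copies have the same past, so $d(\theta)$ is the only unknown. It is nondecreasing there, and hence positive.

Given the past and the thresholds, $G(\theta)$ and $G'(\theta)$ have the same mean and the same variance $v(\theta)\ge c_*$. Their correlation is $1-2d/v$. Let $A(\theta)$ be the conditional mean of the margin in (1), divided by $\sqrt v$. The laws of $A$ and $v$ involve only the one-run process.

Consider two standard normals with correlation $r$. The derivative in $r$ of the probability that they lie on opposite sides of $A$ is $-e^{-A^2/(1+r)}/(\pi\sqrt{1-r^2})$. Substituting $r=1-2z^2$ gives
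$$d'(\theta)=\frac2\pi\int_0^{\sqrt{d/v}}g(\theta,z)\,dz,\qquad g(\theta,z)=\frac{\mathbb E\exp\big(-A^2/(2(1-z^2))\big)}{\sqrt{1-z^2}}.\tag{9}$$
Hence $\omega=\sqrt d$ solves
$$\omega'=\frac1{\pi\sqrt v}\int_0^1g\big(\theta,z\omega/\sqrt v\big)\,dz,\qquad\omega(\tau)=0 .$$
For $\omega\le\sqrt{c_*}/2$, the right side is Lipschitz in $\omega$ and bounded below by a positive constant, uniformly in $\theta$. At $\omega=0$ it equals $\kappa(\theta)$. Since $d(\tau+s)\le s$, this range covers $s\le s_0:=c_*/4$. We obtain uniqueness up to time $\tau+s_0$ and both estimates on $d$.

**Later times.** Suppose $|\Gamma_k(\vartheta)|<1$. Then $(G(\vartheta),G'(\vartheta-k))$ is nondegenerate. Since $F$ is bounded, $(\sigma(\vartheta),\sigma'(\vartheta-k))$ takes all four values with positive probability. So the integrand in (3) lies in $(-1,1)$ at $\vartheta$.

For $k\ge1$ we have $|\Gamma_k(k+)|<1$ by Lemma 1, since $\sigma'(\vartheta-k)$ is then the common initial spin. We also have $|\Gamma_0|<1$ just after $\tau$. By (3), there can be no first later time at which $|\Gamma_k|=1$. The same holds with the copies exchanged. In particular $d>0$ on $(\tau,T]$, and all cross-covariances are bounded away from $\pm1$ on $[\tau+s_0,T]$.

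Now compare two solutions with onset $\tau$. Each cross-covariance entering the right side of (3) is either common to both, or bounded away from $\pm1$ in both. Given the initial spin and thresholds, each joint history is an orthant event. By (P4), the largest difference $m(\theta)$ between the solutions up to time $\theta$ satisfies $m(\theta)\le C\int_0^\theta m$. Here $C$ may depend on the two solutions. Gronwall's inequality gives $m=0$. ∎

## 6 Growth of microscopic damage

In this section $\delta=\delta_N\to0$, and $\sigma$ is the $\delta$-block scan. Let $M$ be the covariance matrix of $(\bar h_n)_{1\le n\le TN}$, computed from (P1) as if $\sigma$ were deterministic. Its entries between different sites are $\pm1/N$.

### 6.1 Conditioning on the first run

**Lemma 5.** W.h.p., $M\succeq cI$.

*Proof.* Split the sites into three consecutive groups of size $N/3+o(N)$, each a union of blocks. By Proposition 2(i) and Lemma 1, w.h.p. each complete history $y=(y_0,\dots,y_T)$ occurs at $cN$ or more sites in each group. Write $y^i$ for the history of site $i$.

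Write a vector $\psi\in\mathbb R^{TN}$ as $(\psi_{i,t})$, indexed by site and pass. Suppose $j$ lies in an earlier group than $i$. The coefficient of $J_{ij}$ in $\sum_n\psi_n\bar h_n$ is then
$$B_{ij}=\sum_{t=1}^T\big(\psi_{i,t}\,y^j_t+\psi_{j,t}\,y^i_{t-1}\big).$$
Hence $\psi^\top M\psi\ge N^{-1}\sum B_{ij}^2$, where the sum is over such pairs.

We first treat a finite system. Suppose that numbers $\psi^g_t(y)$, for groups $g=1,2,3$, satisfy
$$\sum_t\psi^{g'}_t(y')\,y_t+\sum_t\psi^g_t(y)\,y'_{t-1}=0\qquad\text{for all }g<g'\text{ and all }y,y'.\tag{10}$$
Taking Fourier coefficients in $y$ expresses $\psi^{g'}$ through $\psi^g$, by the same formula for every pair of groups. Taking them in $y'$ does the reverse. Thus $\psi^2=\psi^3$ and $\psi^1=\psi^2$.

The first formula also shows that the common function has the form $\psi_t(y)=\sum_{s=0}^{T-1}A_{t,s}y_s$. The coefficient of $y_ty'_s$ in (10) gives $A_{t,s}=-A_{s+1,t}$, with the convention $A_{\cdot,T}=0$. Downward induction on $t+s$ gives $A=0$. So the linear map on the left of (10) is injective, and it depends only on $T$.

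Now choose, independently and uniformly, one site for each group and history. By injectivity, the sum of $|\psi_{i,\cdot}|^2$ over the chosen sites is at most $C\sum B_{ij}^2$ over the chosen pairs. Each site is chosen with probability at least $1/N$, and each pair with probability at most $C/N^2$. Taking expectations gives $|\psi|^2\le C\psi^\top M\psi$. ∎

Let $\mathcal F_n$ be generated by $\boldsymbol\sigma^0$, all the thresholds, and $\bar h_1,\dots,\bar h_n$. By (P3),
$$\bar h_n=\mu_n+\sqrt{v_n}\,\xi_n,$$
where $\mu_n,v_n$ are $\mathcal F_{n-1}$-measurable. The $\xi_n$ are i.i.d. standard normals, independent of $\mathcal F_0$. (If $v_n=0$, take $\xi_n$ fresh and add it to the filtration.)

**Lemma 6.** W.h.p. the following hold.

(a) For all $n$, we have $c\le v_n\le2$ and $|\bar h_n|\le\log N$. Also $|M^{-1}\bar h|^2\le CN$.

(b) For every $r\ge N^{-1/2}$, at most $CrN$ steps have $|\bar h_n-\zeta_n|\le r$.

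(c) Let $r\in[N^{-1/2},1]$, and let $I$ be an interval of steps with $|I|\le N$ and $|I|r\ge C\log N$. Then at least $c|I|r$ steps of $I$ have $|\bar h_n-\zeta_n|\le r$ and $|\zeta_n|\le C$.

*Proof.* Work on the event that $M\succeq cI$ and $\sum\xi_n^2\le2TN$. Then $v_n\in[c,2]$.

Let $M_{<n}$ and $\bar h_{<n}$ be the restrictions to steps before $n$, and put $\psi=M_{<n}^{-1}\bar h_{<n}$. Then
$$c|\psi|^2\le\bar h_{<n}^\top M_{<n}^{-1}\bar h_{<n}=\sum_{m<n}\xi_m^2\le2TN .$$
In any row of $M$, the steps at other sites therefore contribute $O(1)$ to the product with $\psi$.

Restrict the equation $M_{<n}\psi=\bar h_{<n}$ to the earlier steps at site $[n]$. The corresponding principal submatrix is $\succeq cI$. So those coordinates of $\psi$ are at most $C(1+\sum_{k\ge1}|\bar h_{n-kN}|)$. The same bound follows for $\mu_n=\sum_{m<n}M_{nm}\psi_m$. Induction over passes gives
$$|\mu_n|\le C\Big(1+\sum_{k\ge1}|\xi_{n-kN}|\Big).\tag{11}$$
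This proves (a).

When $v_n\ge c$, the conditional probability of $|\bar h_n-\zeta_n|\le r$ is at most $Cr$. Part (b) follows from (P5) and a union bound over dyadic $r$.

Call $n$ *tame* if $v_n\ge c$ and $|\mu_n|,|\zeta_n|\le C_1$. This event is predictable. By (11), for large $C_1$ it is implied by events that are independent over $n\in I$ and have probability at least $3/4$. So w.h.p. at least half the steps of every interval in (c) are tame. A tame step has $|\bar h_n-\zeta_n|\le r$ with conditional probability at least $cr$. Apply (P5) and a union bound over intervals and dyadic $r$. ∎

### 6.2 The square-root law

**Lemma 7.** There are $c_0\in(0,\frac12]$ and $C_0$ such that, for any $\varepsilon=\varepsilon_N\to0$, the following holds w.h.p. Let $1\le k\le c_0N$, and let $I$ be an interval of steps with
$$L_k:=C_0\sqrt{kN}\log(eN/k)\le|I|\le c_0N .$$
Let $\sigma'$ be any path that differs from $\sigma$ at no more than $2k$ steps. Suppose $\mathbf s'_{\bar n}$ and $\mathbf s_{\bar n}$ differ at $k/2$ or more sites for each $n\in I$. Then
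$$\#\{n\in I:\operatorname{sign}((J'\mathbf s'_{\bar n})_{[n]}-\zeta_n)\ne\sigma_n\}\ge c_0|I|\sqrt{k/N}\ge2k .$$
The choice $\varepsilon=0$ is allowed.

*Proof.* Condition on $\mathcal F_{TN}$, and assume the conclusions of Lemmas 5 and 6. Fix $k$, $I$ and the set $S$ of steps where the paths differ. Put $r=\sqrt{k/N}+\varepsilon$ and $\boldsymbol\Delta_n=\mathbf s'_{\bar n}-\mathbf s_{\bar n}$.

Let $I_0$ consist of the steps given by Lemma 6(c), with those at the sites of $S$ removed. For $n\in I_0$, the change in the field is
$$Y_n=\sqrt{1-\varepsilon^2}\,(J\boldsymbol\Delta_n)_{[n]}+\varepsilon(W\mathbf s'_{\bar n})_{[n]}-(1-\sqrt{1-\varepsilon^2})\,\bar h_n .$$
The last term is $O(\varepsilon^2)$. The middle term is independent of the first. By (P1), its covariance lies between $\varepsilon^2I/2$ and $2\varepsilon^2I$.

Consider the vector $((J\boldsymbol\Delta_n)_{[n]})_{n\in I_0}$, with the two paths frozen. Before conditioning, its covariance is diagonal, with entries in $[2k/N,8k/N]$. Its cross-covariance with $\bar h$ is $H+H'$, where
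$$H_{nm}=1_{[n]=[m]}\langle\boldsymbol\Delta_n,\mathbf s_{\bar m}\rangle/N,\qquad H'_{nm}=\boldsymbol\Delta_n([m])\,\mathbf s_{\bar m}([n])/N .$$
We have $\|H\|_{\rm op}\le Ck/N$. Each row of $H'$ has at most $2kT$ nonzero entries, each of size $2/N$. Therefore
$$\|(H+H')M^{-1}(H+H')^\top\|_{\rm op}\le C\,\frac kN\cdot\frac{k+|I|}N\le\frac kN$$
when $c_0$ is small. The conditional covariance thus lies between $(k/N)I$ and $(8k/N)I$.

The conditional mean is $(H+H')\psi$, where $\psi=M^{-1}\bar h$ and $|\psi|^2\le CN$. By Cauchy–Schwarz, every coordinate of $H'\psi$ is at most $C\sqrt{k/N}$ in absolute value. Also $|H\psi|^2\le Ck^2/N$, so at most $Ck$ coordinates of $H\psi$ exceed $\sqrt{k/N}$. Remove these coordinates and call the remaining set $I_1$. For large $C_0$, we have $|I_1|\ge c|I|r$.

On $I_1$, the Gaussian vector $Y/r$ has bounded mean entries and covariance between $cI$ and $CI$. Write it as the sum of its mean, $\sqrt c$ times a standard Gaussian vector, and an independent Gaussian remainder. By (P2), half the coordinates of the remainder are bounded by a constant, except with probability $e^{-|I_1|}$. Given the remainder, each such coordinate independently satisfies $\sigma_nY_n<-r$ with probability at least $c$. That inequality reverses the sign at step $n$.

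So there are at least $c|I|r$ reversals, except with probability $2e^{-c|I|r}$. These constants do not deteriorate when $c_0$ decreases or $C_0$ increases. There are at most $\exp(Ck\log(eN/k))$ sets $S$, while $|I|r\ge C_0k\log(eN/k)$. Choose $c_0$ small and then $C_0$ large. A union bound over $S$, $I$ and $k$ completes the proof. ∎

### 6.3 The time to macroscopic damage

**Proposition 3.** Suppose $\delta\log_2\log N\to a$.

(a) Let $a<\infty$, $\gamma>0$ and $\varepsilon\to0$. There is $c_\gamma>0$ such that the following holds w.h.p., for all $n_0\ge0$ with $n_0+(a+\gamma)N\le TN$. Suppose $\sigma'$ differs from $\sigma$ only at step $n_0$ up to the end of that block, and afterwards follows the block rule for $J'$. Then the paths disagree at $c_\gamma N$ or more steps by step $n_0+(a+\gamma)N$.

(b) Let $0\le a'<a$. W.h.p., uniformly in $n_0$, the paths $\sigma$ and $\sigma^{(n_0)}$ disagree at $o(N)$ steps up to step $n_0+a'N$.

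*Proof.* **(a)** For the first step $n$ of a block, let $k(n)$ count all earlier disagreements. Call $n$ *active* if $k(n)\ge1$ and at least half of these disagreements occurred in $[n-N/2,n)$. The first block start after $n_0$ is active.

Fix a small $c_1$, and suppose $n$ is active with $k=k(n)\le c_1N$. Let $I$ be the shortest union of consecutive blocks that starts at $n$ and has $|I|\ge L_k$. Then $|I|\le L_k+2\delta N\le c_0N$.

Let $n'$ be the first block start with $k(n')\ge2k$. We claim that $n'\le n+|I|$. If $n'$ is a block start inside $I$, this is clear. Otherwise, apply Lemma 7 to the disagreements that precede the last block of $I$. There are fewer than $2k$ of them, and the $k/2$ recent ones are not overwritten during $I$. The lemma gives $2k$ disagreements in $I$, which proves the claim.

The step $n'$ is again active. We call the passage from $n$ to $n'$ a *stage*.

While $k\le\delta^3N$, we have $L_k\le\delta N/2$, so a stage is a single block. Lemma 7 then gives $k(n')\ge c\delta\sqrt{kN}$. In terms of $y=\log(N/k)$, the new value of $y$ is at most $y/2+\log(1/(c\delta))$. Initially $y=\log N$. After $\lceil\log_2\log N\rceil$ such stages we would have
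$$y\le1+2\log(1/(c\delta))<3\log(1/\delta).$$
So this first phase lasts at most $(a+o(1))N$ steps.

After it, at most $3\log_2(1/\delta)+1$ stages bring $k$ above $c_1N$. Since $k$ at least doubles in each stage, their total length is at most
$$C\sqrt{c_1}\log(e/c_1)\,N+C\delta\log(1/\delta)\,N .$$
This is below $\gamma N/2$ for small $c_1$ and large $N$.

**(b)** Let $\boldsymbol\Delta\in\{0,\pm2\}^N$ have at most $k$ nonzero entries. By (P1), $J\boldsymbol\Delta$ has covariance $\preceq(8k/N)I$. Apply (P2) to each set of $k$ coordinates, and take a union bound over these sets, over $\boldsymbol\Delta$ and over $k$. W.h.p., for all such $\boldsymbol\Delta$, fewer than $k$ coordinates of $J\boldsymbol\Delta$ exceed
$$r_k=C\sqrt{(k/N)\log(eN/k)}$$
in absolute value.

By Lemma 6(b), a block that starts with $k$ earlier disagreements adds at most $k+Cr_kN$ new ones. Hence, for any $\gamma>0$, the new value of $y$ is at least $(\frac12-\gamma)y-C_\gamma$. After $j$ blocks,
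$$y\ge(\tfrac12-\gamma)^j\log N-2C_\gamma .$$
Since $a'<a$, the number of blocks in question is at most $(1-\gamma')\log_2\log N$ for some $\gamma'>0$. Taking $\gamma$ small in terms of $\gamma'$ gives $y\to\infty$. ∎

### 6.4 The first disagreement under perturbed couplings

**Lemma 8.** In the setting of Theorem 2, let $n_*$ be the first step at which the runs differ, with $n_*=\infty$ if there is none. Then $(n_*/N)\wedge T$ converges in law to $\tau_\lambda$. If $\lambda=0$, then $n_*=\infty$ w.h.p.

*Proof.* Put $x_n=h_n-\zeta_n$. Discard the steps with $v_n<c$; w.h.p. there are none. For the remaining steps, the conditional densities $\pi_n$ of $x_n$ given $\mathcal F_{n-1}$ are uniformly bounded and Lipschitz. Therefore
$$\pi_n(0)=\frac{\mathbb P(|x_n|\le r\mid\mathcal F_{n-1})}{2r}+O(r).$$
Apply the martingale law of large numbers and Proposition 2(i), and then let $r\to0$. In probability,
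$$\frac1N\sum_{n\le\theta N}\pi_n(0)\to\frac12\int_0^\theta\rho_0 .$$

It follows that the points $(n/N,Nx_n)$ converge to a Poisson process with intensity $\frac12\rho_0(\theta)\,d\theta\,dx$. To see this, let $f\ge0$ be continuous with compact support, and put $f_n=f(n/N,Nx_n)$. The product $\prod_ne^{-f_n}/\mathbb E[e^{-f_n}\mid\mathcal F_{n-1}]$ is bounded and has mean one. Its denominator converges in probability to the Poisson Laplace functional.

Call step $n$ *exposed* if $x_n$ and
$$x_n+\varepsilon(W\mathbf s_n)_{[n]}-(1-\sqrt{1-\varepsilon^2})\,h_n\tag{12}$$
have different signs. Then $n_*$ is the first exposed step. Given the first run, the variables $(W\mathbf s_n)_{[n]}$ are centered Gaussian with covariance $M$.

Fix $L$ and consider the steps with $|x_n|\le L/N$. The expected number of pairs of them at a common site is $O(L^2/N)$. So their $W$-terms are asymptotically independent standard normals. The expected number of them with $|\zeta_n|>u$ is at most $CL\,\mathbb P(|\zeta|>u)$. So their fields are tight, and the last term of (12) is $o(\varepsilon)$ in probability at these steps.

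If $\lambda=\infty$, each of these steps is exposed with limiting probability $1/2$, independently. Letting $L\to\infty$ gives $n_*/N\to0$.

Now let $\lambda<\infty$, and let $\xi$ be a standard normal. A point $(\theta,x)$ is exposed with limiting probability $\mathbb P(\lambda\xi>|x|)$. By Lemma 6(a), w.h.p. the last term of (12) is $o(1/N)$ at all steps. On this event, the expected number of exposed steps with $|x_n|>L/N$ is at most
$$C\int_L^\infty\mathbb P\big(2(\lambda+1)|\xi|\ge x-1\big)\,dx,$$
which vanishes as $L\to\infty$. The exposed times therefore converge to a Poisson process with intensity
$$\tfrac12\rho_0(\theta)\int_{\mathbb R}\mathbb P(\lambda\xi>|x|)\,dx=\tfrac12\rho_0(\theta)\,\lambda\sqrt{2/\pi}=\lambda\kappa(\theta).\qquad∎$$

## 7 Proofs of the main results

By diagonalization, we may work on events of probability tending to one on which Proposition 2 holds and each instance of Proposition 3 holds for large $N$.

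**Theorem 1, and existence and continuity in Proposition 1.** Take any sequence of outcomes in these events, and any steps with $n_0/N\to\tau_0$. By Proposition 2(ii), each subsequential limit of $D(\sigma,\sigma^{(n_0)};\cdot)$ is the distance of a solution of (3).

The paths agree before $n_0$. Together with Proposition 3(b), this shows that the onset is at least $(\tau_0+a)\wedge T$. By Proposition 3(a), it is at most $\tau_0+a+\gamma$ for every $\gamma>0$. So the onset equals $(\tau_0+a)\wedge T$. Taking $\delta=1/N$ shows that every $\tau\in[0,T]$ is the onset of a solution, which is unique by Lemma 4.

The solutions are uniformly Lipschitz, and by (P4) they are closed under uniform limits. If $\tau_j\to\tau$, the bound $d_{\tau_j}(\tau_j+s)\ge cs^2$ forces every limit to have onset $\tau$. Hence $\tau\mapsto d_\tau$ is continuous. Since the sequence $n_0$ was arbitrary, Theorem 1 follows. ∎

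**Theorem 2.** Apply the same argument with $\delta=1/N$ and $n_0=n_*$. This is allowed because Proposition 3(a) is uniform in $n_0$. It gives
$$\sup_\theta\big|D(\sigma,\sigma';\theta)-d_{(n_*/N)\wedge T}(\theta)\big|\to0$$
in probability. Conclude by Lemma 8 and the continuity of $\tau\mapsto d_\tau$. ∎

**Theorem 3, and monotonicity in Proposition 1.** Part 1 of the theorem follows from Proposition 2(ii) and Lemma 4, by passing to subsequences.

For monotonicity, fix $\theta$ and $\tau_1<\tau_2<T$, and put $q_\tau=1-2d_\tau(\theta)$. Choose times $t_1<\dots<t_{2m}$, the first $m$ near $\tau_1$ and the rest near $\tau_2$. Consider the true scans with step $\lfloor t_jN\rfloor$ reversed.

For $j<l$, run $l$ equals the unperturbed scan before time $t_l$. So the pair $(j,l)$ has onset $t_j$, and by part 1 its overlap at time $\theta$ tends to $q_{t_j}$. Take the difference between the average of the first $m$ configurations and the average of the last $m$. Its squared norm divided by $N$ is nonnegative. As $N\to\infty$ and then the $t_j$ approach $\tau_1,\tau_2$, it tends to $q_{\tau_2}-q_{\tau_1}+O(1/m)$. Hence $d_{\tau_2}\le d_{\tau_1}$, and Proposition 1 is proved.

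For part 2, pass to a subsequence along which the three distances converge to profiles. By the triangle inequality, the onset of $(\sigma',\sigma'')$ is at least the smaller of the other two onsets. Monotonicity gives the claimed inequality. ∎

**Corollary 1.** Mehler's formula gives
$$\mathbb E(1-\varepsilon^2)^{X_N/2}=1-2\,\mathbb E\,D(\sigma,\sigma';T).$$
By Theorem 2, this tends to $1-2d_0(T)$ whenever $1/N\ll\varepsilon\ll1$.

Choosing $1/N\ll\varepsilon\ll L_N^{-1/2}$ gives $\limsup\mathbb P(X_N\le L_N)\le1-2d_0(T)$. Choosing $L_N^{-1/2}\ll\varepsilon\ll1$ gives the matching lower bound.

With $\varepsilon=\lambda/N$, we obtain convergence of the Laplace transforms of $X_N/N^2$. The limit tends to one as $\lambda\to0$, so the limiting law is that of a finite random variable. ∎

**Corollary 2.** Suppose the claim fails. Then it fails along a sequence with $\delta\to0$ and $\delta\log\log N\to\infty$. Flipping the last initial spin preserves the law of the input. The triangle inequality therefore gives
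$$\mathbb E\,D(\sigma,\sigma^{(0)};T)\le2\,\mathbb E\,D(\sigma,\sigma^\delta;T)+\mathbb E\,D(\sigma^\delta,(\sigma^\delta)^{(0)};T).$$
By Theorem 1, the left side tends to $d_0(T)$ and the last term tends to zero. This is a contradiction. ∎

## A Appendix: regularity of the effective process

Existence and uniqueness for (1)–(2) are also shown in [DGPZ25]. We give a direct proof of the statement used here.

*Proof of Lemma 1.* Given the initial spin and the thresholds, each history is a shifted orthant event for a Gaussian vector with unit variances. The derivative of its probability under a shift of one coordinate is at most $1/\sqrt{2\pi}$ in absolute value. Hence $|\rho_k|\le2^{T}$ and $|F_k|\le2^T$.

As long as $\Sigma(\theta)$ is positive definite, the history probabilities and the responses are smooth in $(\Sigma,F)$. In that case every history also has positive probability, so the second-moment matrix of the history is positive definite.

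On each pass, (2) is an ordinary differential equation for the current values of $\Sigma$ and $F$. The earlier passes supply its coefficients and initial condition, starting from $\Sigma(0+)=1$ and $F_1(0+)=0$. It has a unique solution for as long as $\Sigma$ remains positive definite.

By (2), $\Sigma(\theta)$ is the integral over $(\theta-1,\theta)$ of principal submatrices of the second-moment matrices of the histories. So it is positive definite whenever $\Sigma$ is positive definite at all earlier times. This covers the start of each pass and rules out a first time of degeneracy.

The solution therefore extends continuously to each closed pass $[t-1,t]$. The uniform bounds follow by compactness. ∎
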